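\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Geometric Convergence of Zeroth-Order Learning in Asynchronous Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quasidominant games in which agents observe only their own costs,
have no common clock, and update at least once every $B$ rounds. Wang, Yi,
Zavlanos, and Johansson obtained a mean-square error of
$\tilde{\mathcal O}(B^2T^{-1/3})$ after $T$ rounds. With the same feedback
and fewer assumptions, we obtain $\exp(-\Omega(T/B^2))$, even if the update
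schedule reacts to past play. For schedules fixed in advance, a variant that
does not know $B$ achieves $\exp(-T/B^{1+o(1)})$ with high probability.
Lower bounds show that both powers of $B$ are sharp. No rule is faster than
$\exp(-\mathcal O(T/B))$, and against reactive schedules no clock-free rule
for $N$ agents is faster than $\exp(-\mathcal O(T/B^{2-1/N}))$. The
algorithms rest on a test that verifies a gradient estimate with one cost
evaluation, whatever the other agents do.
\end{abstract}

\section{Introduction}

In markets, routing, and power control, an agent often knows neither its cost
function nor the actions of its competitors. It sees only the cost it pays,
and it revises its action on its own timetable. A basic question is how
quickly such agents can learn a Nash equilibrium.

Wang, Yi, Zavlanos, and Johansson \cite{wang} study this question for
quasidominant games in which every agent updates at least once in any $B$
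consecutive rounds. After $T$ rounds, their squared error is
$\mathcal O(B^3\ln(T/B)/T)$ with gradient feedback. With exact cost
evaluations, their mean-square error is
\begin{equation}\label{eq:old}
 \mathcal O\big(B^2\ln(T/B)/T^{1/3}\big)
\end{equation}
\cite[Theorem~2]{wang}. They leave the optimal zeroth-order rate open, with
the synchronous rate $\tilde{\mathcal O}(T^{-1/2})$ as the benchmark.

This paper shows that the optimal rate is geometric and examines its
dependence on $B$. For $N$ agents with $d$-dimensional actions and a
quasidominance margin $\gamma$, the contributions are the following. First,
we replace \eqref{eq:old} by $\exp(-\Omega(\gamma T/(NdB^2)))$, and allow the
schedule to depend on past play (Theorem~\ref{thm:adaptive}). Second, for the
fixed schedules of \cite{wang}, we reduce $B^2$ to
$B(\ln B)^{\mathcal O(N)}$ with high probability, using a rule that knows
none of $B$, $N$, and $T$ (Theorem~\ref{thm:fixed}). Third, we prove that
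neither power of $B$ can be lowered in general (Theorems~\ref{thm:lower1}
and~\ref{thm:lower2}). Reactive schedules are therefore polynomially harder
than fixed ones. Our algorithms exchange no messages, allow equilibria on the
boundary, and do not need costs to be bounded or continuous in the opponents'
actions.

One related line of work is bandit learning in synchronous strongly monotone
games. The rate $\mathcal O(T^{-1/3})$ of \cite{bravo} was improved to
$\tilde{\mathcal O}(T^{-1/2})$ in \cite{ba,drus,tat}. This is the right order
for noisy evaluations \cite{shamir}, but it is no barrier for exact ones.
Two-point feedback gives $\mathcal O(T^{-1})$ \cite{tat}, and residual
feedback gives $\mathcal O(T^{-1+\epsilon})$ with one evaluation per round
\cite{huang}. Beyond synchronous play, residual feedback has been used for
games with delays \cite{huang2} and for cooperative optimization with random
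activation \cite{shen}, and \cite{kril} proves practical stability of an
asynchronous extremum-seeking scheme. None of these works gives geometric
convergence to the exact equilibrium. With gradient feedback, geometric
convergence follows from the classical theory of asynchronous maximum-norm
contractions \cite{bt}. We use that theory and claim no novelty for the
first-order case.

Our design also borrows from other areas. Rare experimentation is standard in
payoff-based learning for finite games \cite{marden}. Avoiding collisions by
random access, and trying access probabilities on a geometric scale, come from
radio networks \cite{aloha,decay}; see \cite{bender} for adversarial
schedulers in that setting. Checking a linear claim along one random direction
is the idea of Freivalds' test \cite{freivalds}. Finally, lower bounds built
from nested perturbations go back to \cite{ny}, and recent lower bounds for
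exact evaluations appear in \cite{dorn,wu}. Our Lemma~\ref{lem:hard} is a
diagonally dominant construction of this type, close in one dimension to
\cite[Theorem~D.1]{dorn}. It is a tool for the scheduling argument of
Theorem~\ref{thm:lower2}.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:verify}
develops the gradient test. Sections~\ref{sec:adaptive} and~\ref{sec:fixed}
give the convergence results, Section~\ref{sec:lower} gives the lower bounds,
and Section~\ref{sec:conclusion} concludes. The theorems are proved in the
Appendix.

\section{Problem Definition}\label{sec:problem}

There are $N\ge2$ agents. Agent $i$ has a Borel cost function
$C_i(x_i,x_{-i})$ and a compact convex action set $\X_i\subset\RR^d$. Each
$\X_i$ has diameter at most $D$ and contains the ball of radius $R>0$ about
the origin, so $2R\le D$. We write $\X=\prod_i\X_i$, and
$\mathcal P_{\X_i}$ for the Euclidean projection.

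Play starts from a profile $\hat x_0\in\X$ and proceeds in rounds
$t=1,2,\ldots$. Agent $i$ has a set $\mathbb T^i$ of update rounds. If
$t\in\mathbb T^i$, it chooses $\hat x_{i,t}\in\X_i$ and then observes the
number $C_i(\hat x_t)$. Otherwise $\hat x_{i,t}=\hat x_{i,t-1}$, and it
observes nothing. This is the feedback used in \cite[Algorithm~2]{wang}.

\begin{assumption}[Partial asynchronism]\label{as:B}
For some integer $B\ge1$, any $B$ consecutive rounds contain an update of
every agent.
\end{assumption}

Let $\F_t$ be the history through round $t$, including all random draws made
so far. A schedule is \emph{adaptive} if the set of agents updating in round
$t$ is $\F_{t-1}$-measurable. It is \emph{fixed} in the special case where the
sets $\mathbb T^i$ are deterministic. Assumption~\ref{as:B} is required on
every history.

A learning rule is \emph{clock-free} if each agent's action at its $m$-th
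update is a Borel function of its private randomness and the $m-1$ costs it
has observed. The rule may depend on constants such as $N$ and $B$. It has no
access to the round number, the time between updates, or a horizon $T$. We
seek clock-free rules for which the actions actually played converge quickly
to the Nash equilibrium.

\section{Verified Gradient Steps in Asynchronous Games}\label{sec:verify}

This section explains why finite differences fail under asynchronism and how
to repair them.

\subsection{A Two-Agent Illustration}

Let $d=1$ and $C_1(x)=f(x_1)+h(x_2)$. Suppose that agent 1 plays $z$ and then
$z+\delta$, while agent 2 moves from $x_2$ to $x_2'$. The difference quotient
is
\[
 g=f'(z)+\frac{h(x_2')-h(x_2)}{\delta}+\mathcal O(\delta).
\]
The middle term can be huge, although $h$ has no effect on the equilibrium.
If agents move rarely, this term is usually zero, but the exceptions would
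still destroy convergence. The agent must detect them.

To do so, it plays a third point $z+\delta v$ with $v$ uniform on $[-1,1]$,
and compares the cost with the linear prediction of slope $g$. The discrepancy
is $c+\delta(f'(z)-g)v+\mathcal O(\delta^2)$. The offset $c$ is arbitrary, but
it does not depend on $v$, because moves within a round are simultaneous. The
discrepancy is therefore $\mathcal O(\delta^2)$ with probability only
$\mathcal O(\delta/|f'(z)-g|)$.

\subsection{General Games}

We impose the condition of \cite{wang}.

\begin{assumption}[Quasidominance]\label{as:Q}
For all $i$ and $j$, $C_i$ is differentiable and $\mu_i$-strongly convex in
$x_i$, and $\nabla_iC_i$ is $L_{ij}$-Lipschitz in $x_j$. Some positive weights
$r_i$ satisfy $r_i\mu_i>\sum_{j\ne i}r_jL_{ij}$ for all $i$.
\end{assumption}

The bounds on costs and gradients in \cite[Assumptions~3 and~4]{wang} are not
needed. We normalize $\min_ir_i=1$ and write $\bar r=\max_ir_i$. Agent $i$
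knows a number $L_i\ge L_{ii}$. Define
\begin{align*}
 \gamma&=\min_i\frac1{L_i}\Big(\mu_i-\sum_{j\ne i}\frac{r_j}{r_i}L_{ij}\Big)
 \in(0,1],\\
 A&=4\bar rD\big(\gamma^{-1}+Nd^{3/2}\big).
\end{align*}
Let $M$ be the nonnegative matrix with $M_{ii}=1-\mu_i/L_i$ and
$M_{ij}=L_{ij}/L_i$ for $j\ne i$. Then, componentwise,
\begin{equation}\label{eq:Mr}
 Mr\le(1-\gamma)r .
\end{equation}
The following contraction property is standard \cite{bt}.

\begin{lemma}\label{lem:contract}
Under Assumption~\ref{as:Q}, the maps
$\Phi_i(x)=\mathcal P_{\X_i}(x_i-\nabla_iC_i(x)/L_i)$ satisfy
\[
 \|\Phi_i(x)-\Phi_i(y)\|\le\sum_jM_{ij}\|x_j-y_j\|,\quad x,y\in\X .
\]
The game has a unique Nash equilibrium $x^*$, and $\Phi(x^*)=x^*$.
\end{lemma}
\begin{proof}
Mollifications of $C_i(\cdot,x_{-i})$ in the interior of $\X_i$ have Hessians
with eigenvalues in $[\mu_i,L_i]$. Passing to the limit shows that
$x_i\mapsto x_i-\nabla_iC_i(x)/L_i$ is $M_{ii}$-Lipschitz in the interior, and
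hence on $\X_i$. Changing the other blocks one at a time and using
nonexpansiveness of the projection gives the inequality. By \eqref{eq:Mr},
$\Phi$ is a contraction in the norm $\max_i\|x_i\|/r_i$. By convexity, its
fixed points are exactly the Nash equilibria.
\end{proof}

Algorithm~\ref{alg} approximates $\Phi_i$ from cost evaluations. Each agent
divides its own updates into \emph{frames} of $d+3$ updates. A frame occupies
all rounds from its first update to its last. The agent keeps a \emph{base
point} $x_i$, and experiments only in frames chosen at random to be
\emph{active}. The queries are feasible, since
$z+\delta u=(1-2^{-k})x_i+2^{-k}Ru\in\X_i$ whenever $\|u\|\le1$.

\begin{algorithm}[t]
\caption{Verified zeroth-order learning for agent $i$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_i=\hat x_{i,0}$.
\FOR{frames $k=1,2,\ldots$}
\STATE At the first update of the frame, declare it active with probability
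$p_{i,k}$.
\IF{the frame is not active}
\STATE Play $x_i$ at all $d+3$ updates.
\ELSE
\STATE Set $\delta=R2^{-k}$ and $z=(1-2^{-k})x_i$.
\STATE At the first $d+1$ updates, play $z,z+\delta e_1,\ldots,z+\delta e_d$,
and observe $y_0,\ldots,y_d$.
\STATE Set $g=\delta^{-1}(y_1-y_0,\ldots,y_d-y_0)$.
\STATE At the next update (the \emph{test round}), draw $v$ uniformly from
$[-d^{-1/2},d^{-1/2}]^d$, play $z+\delta v$, and observe $y_{d+1}$.
\IF{$|y_{d+1}-y_0-\delta\langle g,v\rangle|\le4\sqrt d\,L_i\delta^2$}
\STATE \emph{Accept}: set $x_i=\mathcal P_{\X_i}(z-g/L_i)$ at the last update
of the frame.
\ENDIF
\STATE At the last update, play $x_i$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Call a frame \emph{clean} if it is active and shares no round with an active
frame of another agent. An agent cannot tell whether a frame is clean. The
next lemma shows that it does not need to.

\begin{lemma}\label{lem:test}
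Let Assumptions~\ref{as:B} and~\ref{as:Q} hold, with an adaptive schedule.
Every clean frame is accepted. For frame $k$ of agent $i$, set
$\xi_{i,k}=\|g-\nabla_iC_i(z,\hat x_{-i,s})\|/L_i$ if it is accepted, where
$s$ is its test round, and set $\xi_{i,k}=0$ otherwise. Then
\[
 \EE\,\xi_{i,k}\le5d^{3/2}R\,2^{-k}.
\]
\end{lemma}
\begin{proof}
For any profile $o$ of the opponents and any $\|u\|\le1$,
\begin{equation}\label{eq:taylor}
 C_i(z+\delta u,o)=C_i(z,o)+\delta\langle\nabla_iC_i(z,o),u\rangle+\epsilon
\end{equation}
with $|\epsilon|\le L_i\delta^2$. In a clean frame, $o$ is constant. If
$\epsilon_l$ denotes the remainder for $y_l$, the quantity tested is then
\[
 \Big|\epsilon_{d+1}-\epsilon_0-\sum_{l=1}^dv_l(\epsilon_l-\epsilon_0)\Big|
 \le2(1+\sqrt d)L_i\delta^2 ,
\]
so the frame is accepted.

Now consider any active frame, with test round $s$. Condition on $\F_{s-1}$
and on the opponents' draws in round $s$. This fixes $z$, $g$, $y_0$,
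$o=\hat x_{-i,s}$, and $a=\nabla_iC_i(z,o)-g$, while $v$ remains uniform. By
\eqref{eq:taylor}, acceptance implies
\[
 |C_i(z,o)-y_0+\delta\langle a,v\rangle|\le5\sqrt d\,L_i\delta^2 .
\]
So $\langle a,v\rangle$ must lie in a fixed interval of length
$10\sqrt d\,L_i\delta$. If $a\ne0$, the density of $\langle a,v\rangle$ is at
most $\sqrt d/(2\|a\|_\infty)\le d/(2\|a\|)$. The conditional probability of
acceptance is thus at most $5d^{3/2}L_i\delta/\|a\|$. Multiply by $\|a\|/L_i$
and take expectations.
\end{proof}

The true remainder in \eqref{eq:taylor} is at most $L_i\delta^2/2$.
Lemma~\ref{lem:test} and both convergence theorems therefore remain valid if
the costs in each frame are rounded with error at most $L_i\delta^2/2$. Hence
$\mathcal O(k)$ binary places suffice in frame $k$.

\section{Zeroth-Order Learning under Adaptive Schedules}\label{sec:adaptive}

In this section, every frame is active with the same probability. Let
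$b\in(0,B]$ be a known lower bound on the time between consecutive updates of
any one agent, and put $\beta=B/b$. The choice $b=1$, $\beta=B$ is always
valid.

\begin{theorem}\label{thm:adaptive}
Let Assumptions~\ref{as:B} and~\ref{as:Q} hold, and run Algorithm~\ref{alg}
with $p_{i,k}=1/(8N\beta)$. For every adaptive schedule and every $T\ge1$,
\begin{equation}\label{eq:thm1}
 \max_i\EE\|\hat x_{i,T}-x_i^*\|
 \le A\exp\Big(-\frac{\gamma T}{64N(d+3)\beta B}\Big).
\end{equation}
In particular, the choice $\beta=B$ gives
\[
 \max_i\EE\|\hat x_{i,T}-x_i^*\|^2
 \le AD\exp\Big(-\frac{\gamma T}{64N(d+3)B^2}\Big).
\]
\end{theorem}

To guarantee mean-square error $\epsilon$, the bound \eqref{eq:old} needs
$\tilde{\mathcal O}(B^6\epsilon^{-3})$ rounds. Theorem~\ref{thm:adaptive}
needs $\mathcal O(\gamma^{-1}NdB^2\ln(AD/\epsilon))$.

One factor of $B$ reflects the slowest agent. The factor $\beta$ arises
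because an agent does not know its own speed, and must stay quiet long enough
for slower agents to finish a frame. A crude timer removes this factor.
Suppose that each agent has a private timer that advances by between $1/2$ and
$2$ units per round. After each update used for Algorithm~\ref{alg}, the agent
repeats its action until the timer has advanced by $B$. The updates it uses
are then between $B/2$ and $3B$ rounds apart. Theorem~\ref{thm:adaptive}
applies with $3B$ in place of $B$ and $\beta=6$, giving the rate
$\exp(-\Omega(\gamma T/(NdB)))$.

\section{Zeroth-Order Learning under Fixed Schedules}\label{sec:fixed}

When the schedule is fixed, an agent can do without a timer by guessing its
own speed. It groups its frames into \emph{stages}, with $s$ frames in stage
$s=1,2,\ldots$. At the start of each stage it draws a fresh integer
$\ell\ge1$, and uses throughout that stage
\begin{equation}\label{eq:pace}
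 p_{i,k}=2^{-\ell},\qquad \PP(\ell=l)=\frac1{l(l+1)} .
\end{equation}
This rule uses only $\X_i$, $R$, and $L_i$.

\begin{theorem}\label{thm:fixed}
Let Assumptions~\ref{as:B} and~\ref{as:Q} hold, and run Algorithm~\ref{alg}
with \eqref{eq:pace}. Put $\Lambda=\log_2(20N^2B)$ and
\[
 \omega=\frac1{128N^2(d+3)(6\Lambda^2)^NB}.
\]
For every fixed schedule and every $T\ge1$, with probability at least
$1-2\exp(-\omega\sqrt T/8)$,
\begin{equation}\label{eq:thm2}
 \max_i\|\hat x_{i,T}-x_i^*\|\le Ae^{-\gamma\omega T}.
\end{equation}
Consequently, almost surely \eqref{eq:thm2} holds for all large $T$.
\end{theorem}

For fixed $N$ and $d$, we have $\omega=B^{-1-o(1)}$. In comparison, applying
the exact map $\Phi_i$ at every update contracts the weighted error by
$1-\gamma$ every $B$ rounds \cite{bt}. Cost evaluations thus give the same
dependence on $B$ as gradients, up to logarithmic factors. The agents' speeds
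may vary arbitrarily over time.

The bound at time $T$ involves the schedule only up to $T$, and the rule does
not depend on $B$. Theorem~\ref{thm:fixed} therefore also covers unbounded
gaps. If no agent waits more than $\mathcal O(T^a)$ rounds for an update up to
time $T$, where $a<1/2$, then the failure probabilities are still summable.
The error is then almost surely at most $\exp(-T^{1-a-o(1)})$.

\section{Lower Bounds for Asynchronous Games}\label{sec:lower}

Let $\mathcal G$ be the class of games on $\X_i=[-1,1]^d$ that satisfy
Assumption~\ref{as:Q} with $r_i=1$, $L_i=3/2$, and $\gamma\ge1/3$, and in
which $|C_i|\le Nd$ and $\|\nabla_iC_i\|\le3\sqrt d$. These games meet all the
assumptions of \cite{wang}. Below, $c$ and $C$ are positive absolute
constants.

\begin{theorem}\label{thm:lower1}
Let all agents update in rounds $B,2B,\ldots$. Consider any randomized rule,
even a centralized one that knows $T$, the round number, and all past actions
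and costs. For every $T$, there is a game in $\mathcal G$ in which, with
probability at least $1/2$,
\[
 \frac1N\sum_i\|\hat x_{i,T}-x_i^*\|^2\ge c\exp\Big(-\frac{CT}{NdB}\Big).
\]
\end{theorem}

So the dependence on $B$ in Theorem~\ref{thm:fixed} is optimal up to
logarithmic factors. When $\beta=\mathcal O(1)$, or when timers are available,
the exponent of Theorem~\ref{thm:adaptive} is optimal on $\mathcal G$ up to an
absolute constant.

To compare the two kinds of schedule, say that a rule \emph{attains the
exponent} $\lambda>0$ on a family of schedules if
\begin{equation}\label{eq:attain}
 \sum_{T\ge1}\sup\,
 \PP\Big(\max_i\|\hat x_{i,T}-x_i^*\|>e^{-\lambda T}\Big)<\infty ,
\end{equation}
where the supremum is over these schedules and over $\mathcal G$. By Markov's
inequality, a uniform mean-square bound $\mathcal O(e^{-2\lambda'T})$ implies
\eqref{eq:attain} for all $\lambda<\lambda'$.

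\begin{theorem}\label{thm:lower2}
If a clock-free rule attains the exponent $\lambda$ on the adaptive schedules
satisfying Assumption~\ref{as:B}, then
\[
 \lambda\le\frac{C}{d\,B^{2-1/N}} .
\]
\end{theorem}

Together with Theorem~\ref{thm:adaptive}, this places the best clock-free
exponent on adaptive schedules between $c/(NdB^2)$ and $CB^{1/N}/(dB^2)$. No
power of $B$ smaller than $2$ is therefore valid for all $N$, even with
constants depending on $N$. On fixed schedules, the best exponent is
$B^{-1-o(1)}$ for every fixed $N$ and $d$. The game used for
Theorem~\ref{thm:lower2} has one cost that is discontinuous in the opponents'
actions, which the assumptions of \cite{wang} permit.

\section{Conclusion}\label{sec:conclusion}

Agents that see only their own exact costs can learn the equilibrium of a
quasidominant game geometrically fast, without a common clock. The time per
digit of accuracy is nearly linear in $B$ for fixed schedules. For adaptive
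schedules it is at most quadratic, and nearly quadratic when there are many
agents. Three questions remain open: whether the exponential dependence on $N$
in Theorem~\ref{thm:fixed} is necessary, how to close the factor $NB^{1/N}$
between Theorems~\ref{thm:adaptive} and~\ref{thm:lower2}, and whether
Theorem~\ref{thm:lower2} persists for jointly smooth costs.

\appendix

\subsection{A Comparison Lemma}

Put $\tau=(d+3)B$. A frame occupies at most $\tau$ rounds, and every agent
completes at least $m$ frames by round $m\tau$. Let $x_{i,t}$ be the base
point of agent $i$ at the end of round $t$.

Fix an integer $m\ge0$. Define $w_t\in\RR^N$ by $w_t=Dr$ for $t\le m\tau$,
and for $t>m\tau$ by
\[
 w_{i,t}=\begin{cases}
 (Mw_{t-1})_i,&\text{if a clean frame of $i$ ends at $t$},\\
 w_{i,t-1},&\text{otherwise}.
 \end{cases}
\]
The vector $w_t$ is $\F_t$-measurable. If $Mw_{t-1}\le w_{t-1}$, then
$Mw_{t-1}\le w_t\le w_{t-1}$, and so $Mw_t\le Mw_{t-1}\le w_t$. By
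\eqref{eq:Mr} and induction,
\begin{equation}\label{eq:mono}
 Mw_t\le w_t\le w_{t-1}\quad\text{for all }t .
\end{equation}

\begin{lemma}\label{lem:compare}
Let $A_0=D(2/\gamma+3Nd^{3/2})$. Under either choice of $p_{i,k}$, there is a
random variable $Z\ge0$ with $\EE Z\le A_02^{-m}$ such that
$\|\hat x_{i,t}-x_i^*\|\le w_{i,t}+Zr_i$ for all $i$ and $t$.
\end{lemma}
\begin{proof}
Let $\Delta=D2^{-m}$. A frame containing a round $t>m\tau$ has index $k>m$.
Its point $z$ and its queries lie within $(D+R)2^{-k}\le\Delta$ of the base
point. Hence
\begin{equation}\label{eq:near}
 \|\hat x_{i,t}-x_{i,t}\|\le\Delta\quad\text{for }t>m\tau .
\end{equation}
Let $S_t$ be the sum of $\xi_{j,k}$ over all frames of all agents that end in
$(m\tau,t]$. Lemma~\ref{lem:test} gives
$\EE S_\infty\le5Nd^{3/2}R2^{-m}\le3Nd^{3/2}\Delta$. We prove by induction on
$t$ that, for all $i$,
\begin{equation}\label{eq:induct}
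 \|x_{i,t}-x_i^*\|\le w_{i,t}+(\Delta/\gamma+S_t)r_i .
\end{equation}
This is clear for $t\le m\tau$, so let $t>m\tau$. If no accepted frame of $i$
ends at $t$, then no clean frame of $i$ does. Both $x_i$ and $w_i$ are then
unchanged, and \eqref{eq:induct} persists.

Otherwise, let $k$ be the accepted frame, let $s<t$ be its test round, and put
$x'=(z,\hat x_{-i,s})$. For all $j$,
\[
 \|x'_j-x_j^*\|\le w_{j,s}+(\Delta/\gamma+S_s+\Delta)r_j .
\]
Indeed, this is trivial if $s\le m\tau$. If $s>m\tau$, it follows from
\eqref{eq:induct} at time $s$ and $\|x'_j-x_{j,s}\|\le\Delta$. Since
$\|x_{i,t}-\Phi_i(x')\|\le\xi_{i,k}$, Lemma~\ref{lem:contract} and
\eqref{eq:Mr} give
\begin{align*}
 \|x_{i,t}-x_i^*\|
 &\le(Mw_s)_i+\xi_{i,k}\\
 &\quad+(1-\gamma)(\Delta/\gamma+S_s+\Delta)r_i\\
 &\le(Mw_s)_i+(\Delta/\gamma+S_t)r_i .
\end{align*}
If the frame is clean, no other active frame ends during it. Then
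$w_s=w_{t-1}$ and $(Mw_s)_i=w_{i,t}$. If it is not clean, \eqref{eq:mono}
gives $(Mw_s)_i\le w_{i,s}=w_{i,t}$. This proves \eqref{eq:induct}.

By \eqref{eq:near}, the lemma holds with $Z=2\Delta/\gamma+S_\infty$; the case
$t\le m\tau$ is again trivial.
\end{proof}

We will use the inequality $\bar r(D+A_0)\le3A/4$.

\subsection{Proof of Theorem~\ref{thm:adaptive}}

Write $p=1/(8N\beta)$ and $q=p/2$. Fix an agent $i$ and a round $t\ge m\tau$.
Consider the first frame of $i$ that starts after $t+\tau$. It starts by round
$t+2\tau$, ends by round $t+3\tau$, and meets no frame that started by round
$t$.

Frame starts of one agent are at least $(d+3)b$ rounds apart. Each agent
therefore starts at most $\lceil3\beta\rceil\le4\beta$ frames in
$(t,t+3\tau]$. Let $E$ be the event that, for every $j\ne i$, the first
$\lceil3\beta\rceil$ frames of $j$ starting after $t$ are inactive. Then
$\PP(E\mid\F_t)\ge1-4\beta Np=1/2$.

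Regard the activity coins of the other agents as drawn in advance, and
condition on all of them. The schedule determines the start of the chosen
frame of $i$ before its coin is drawn, so this frame is still active with
probability $p$. On $E$, it is clean whenever it is active. Given $\F_t$, it
is therefore clean with probability at least $q$.

If it is clean, \eqref{eq:mono} gives $w_{i,t+3\tau}\le(Mw_t)_i\le w_{i,t}$.
In every case $w_{i,t+3\tau}\le w_{i,t}$. Hence
\[
 \EE[w_{t+3\tau}\mid\F_t]\le\big((1-q)I+qM\big)w_t .
\]
Take $m=\lfloor T/(4\tau)\rfloor$ and iterate $m$ times from $t=m\tau$. By
\eqref{eq:Mr} and \eqref{eq:mono}, $\EE w_T\le D(1-q\gamma)^mr$. Since
$q\gamma\le1/16$, Lemma~\ref{lem:compare} yields
\[
 \EE\|\hat x_{i,T}-x_i^*\|\le\bar r(D+A_0)e^{-q\gamma m}
 \le Ae^{-q\gamma T/(4\tau)} .
\]
This is \eqref{eq:thm1}. The mean-square bound follows because
$\|\hat x_{i,T}-x_i^*\|\le D$. \hfill$\square$

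\subsection{Proof of Theorem~\ref{thm:fixed}}

Put $W=4N^2\tau$ and $q=\frac12(6\Lambda^2)^{-N}$, so that $\omega=q/(16W)$.
If $\sqrt T<8NW$, then $\omega\sqrt T/8<qN/16<\ln2$ and there is nothing to
prove. Assume $\sqrt T\ge8NW$, and take $m=\lfloor T/(2W)\rfloor\ge T/(4W)$.

Divide the $mW$ rounds after round $m\tau$ into $m$ \emph{windows} of length
$W$. They end by round $T$. Since the schedule is fixed, the positions of all
frames and stages are deterministic.

Call a window \emph{good} if exactly one active frame of each agent meets it,
and these $N$ frames lie inside it and are pairwise disjoint. They are then
all clean. By \eqref{eq:mono}, a good window $(t,t+W]$ satisfies
$w_{t+W}\le Mw_t$. If $Y$ is the number of good windows, it follows that
\begin{equation}\label{eq:wY}
 w_T\le D(1-\gamma)^Yr .
\end{equation}

\emph{Step 1: one window.} Call a window \emph{regular} if, for each agent,
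all frames meeting it belong to one stage. We show that a regular window is
good with probability at least $q$.

Let $n_j$ be the number of frames of agent $j$ that meet the window. The agent
has between $W/B$ and $W$ updates there, so
\[
 4N^2\le n_j\le4N^2B+2\le5N^2B .
\]
With probability at least $\Lambda^{-2}$, it draws
$\ell=\lceil\log_2n_j\rceil$ for this stage. Its activity probability $p$ then
satisfies $1/2<n_jp\le1$. Exactly one of the $n_j$ frames is then active with
probability $n_jp(1-p)^{n_j-1}\ge1/(2e)>1/6$. By independence, this happens
for all agents with probability at least $2q$.

Conditionally on this event, the $N$ active frames are independent, and that
of agent $j$ is uniform among its $n_j$ frames. At most two of those $n_j$
frames extend outside the window. Moreover, at most $n_i+n_j$ pairs of frames
of $i$ and $j$ intersect. Indeed, in an intersecting pair one frame starts
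inside the other, and each start lies in at most one frame of the other agent.
So the window fails to be good with conditional probability at most
\[
 \sum_j\frac2{n_j}+\sum_{i<j}\frac{n_i+n_j}{n_in_j}
 \le\frac{N(N+1)}{4N^2}\le\frac12 .
\]

\emph{Step 2: many windows.} If stage $s$ begins by round $T$, then
$(d+3)s(s-1)/2<T$, and hence $s\le\sqrt T$. Each change of stage spoils the
regularity of at most one window. At most $N\sqrt T\le T/(8W)$ windows are
therefore irregular, and
\[
 \EE Y\ge qT/(8W)=2\omega T .
\]
Let $Y_h$ indicate that window $h$ is good. It depends only on the values of
$\ell$ and the activity coins of the stages that meet this window, and these
data are independent across stages. Each such stage spans at most
$\tau\sqrt T$ rounds. Put $K=\lceil\sqrt T\rceil$. Since
$(K-1)W\ge\tau\sqrt T$, no stage meets two windows whose indices differ by $K$
or more. The $Y_h$ within each residue class modulo $K$ are thus independent.
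Applying H\"older's inequality across the classes, as in \cite{janson}, gives
\[
 \EE e^{-Y/K}\le\prod_h\big(\EE e^{-Y_h}\big)^{1/K}
 \le e^{-(1-1/e)\EE Y/K}.
\]
By Markov's inequality and $K\le2\sqrt T$,
\[
 \PP(Y\le\omega T)\le e^{-(1-2/e)\omega T/K}\le e^{-\omega\sqrt T/8}.
\]

\emph{Step 3: conclusion.} We have $m\ge4\omega T/q\ge8\omega T$. By
Lemma~\ref{lem:compare},
\[
 \PP(Z>A_0e^{-\omega T})\le2^{-m}e^{\omega T}\le e^{-\omega T}.
\]
Outside these two exceptional events, \eqref{eq:wY} and
Lemma~\ref{lem:compare} bound every agent's error by
$\bar r(D+A_0)e^{-\gamma\omega T}$. This proves \eqref{eq:thm2}. The last
assertion follows from the Borel--Cantelli lemma. \hfill$\square$

\subsection{A Family of Hard Costs}

A \emph{query procedure} for a function $F$ chooses points $x^1,x^2,\ldots$ in
its domain. Each point is a Borel function of an independent random seed and
the values of $F$ at the earlier points.

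\begin{lemma}\label{lem:hard}
There is an absolute constant $\rho\in(0,1)$ with the following property. Let
$n\ge1$, and let $\theta^0,\theta^1,\ldots$ be independent and uniform on
$[-1,1]^n$. These vectors determine a $C^1$ function
$F(x)=\frac12\|x\|^2-G(x)$ on $[-1,1]^n$ with an interior minimizer $x^F$, and
$\theta^0,\ldots,\theta^{k-1}$ determine a function $F_k$, such that:

(a) $|F|\le n$, $|F-F_k|\le n\rho^{2k}$, and, for every coordinate $l$,
\[
 |\partial_lG(x)-\partial_lG(y)|
 \le\tfrac16|x_l-y_l|+\tfrac1{3n}\|x-y\|_1 .
\]

(b) Let $k\ge0$ and $J\ge1$ be integers, and consider a query procedure that
is also given $\theta^0,\ldots,\theta^{k-1}$. With probability at least
$1-2^{-J}$, its first $1+\lfloor nJ/8\rfloor$ points are all at distance
greater than $\sqrt n\,\rho^{k+J}/3$ from $x^F$.
\end{lemma}
\begin{proof}
\emph{Construction.} Fix a smooth $\chi:\RR\to[0,1]$ that equals $1$ on
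$[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. Put $\sigma(s)=s\chi(s)$ and
$\psi(s)=\chi(2-2s)$. Thus $\psi=0$ on $[0,\frac12]$ and $\psi=1$ on
$[\frac34,1]$. For $y\in\RR^n$, define $\phi(\theta,y)=\psi(u)S$, where
\[
 u=\frac1n\sum_l\chi(y_l),\qquad S=\sum_l\theta_l\sigma(y_l).
\]
For constants $0<\rho\le a\le1/4$ chosen below, let $c^0=0$,
$c^{j+1}=c^j+a\rho^j\theta^j$, and
\[
 G_k(x)=a\sum_{j<k}\rho^{2j}\phi\big(\theta^j,(x-c^j)/\rho^j\big).
\]
Set $F_k=\frac12\|x\|^2-G_k$ and $G=\lim_kG_k$. Term $j$ has absolute value at
most $an\rho^{2j}$ and partial derivatives $\mathcal O(\rho^j)$. So the limit
exists in $C^1$, and the first two bounds in (a) hold.

Let $I_{j,l}=[c^j_l-\rho^j,c^j_l+\rho^j]$. Because $a+\rho\le1/2$, the
interval $I_{j+1,l}$ lies in the middle half of $I_{j,l}$.

\emph{Part (a).} Differentiating in $y$ gives
\begin{align*}
 \partial_l\partial_{l'}\phi
 &=\psi''(u)\frac S{n^2}\chi'(y_l)\chi'(y_{l'})\\
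 &\quad+\frac{\psi'(u)}n\big[\chi'(y_l)\theta_{l'}\sigma'(y_{l'})
   +\chi'(y_{l'})\theta_l\sigma'(y_l)\big]\\
 &\quad+\one_{\{l=l'\}}\Big[\psi'(u)\frac Sn\chi''(y_l)
   +\psi(u)\theta_l\sigma''(y_l)\Big].
\end{align*}
Let $t_l$ indicate that $\frac12<|y_l|<1$. The functions $\chi'$, $\chi''$,
and $\sigma''$ vanish at $y_l$ unless $t_l=1$, and $|S|\le n$. For an absolute
constant $C_0\ge1$, therefore,
\[
 |\partial_l\partial_{l'}\phi|
 \le C_0\big[(t_l+t_{l'})/n+\one_{\{l=l'\}}t_l\big].
\]
For given $x$ and $l$, the nesting of the intervals shows that $t_l=1$ in at
most one term $j$. With $a=1/(6C_0)$, we get
$|\partial_l\partial_{l'}G_k|\le\frac1{3n}+\frac16\one_{\{l=l'\}}$.
Integrating and letting $k\to\infty$ proves the last bound in (a). In
particular, $\nabla G$ is $\frac12$-Lipschitz and $F$ is strongly convex.

The point $c^\infty=\lim_jc^j$ has each coordinate $l$ in the middle half of
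every $I_{j,l}$. Hence $\nabla G(c^\infty)=a\sum_j\rho^j\theta^j=c^\infty$,
and $x^F=c^\infty$.

\emph{Part (b).} Say that $x$ \emph{reaches level} $j$ if $x_l\in I_{j,l}$ for
at least $n/2$ indices $l$. If $x$ does not reach level $j$, then $u\le1/2$ in
all terms from $j$ on, so $F(x)=F_j(x)$. Also, more than $n/2$ coordinates of
$x-x^F$ exceed $\rho^j/2$ in absolute value, so
\begin{equation}\label{eq:far}
 \|x-x^F\|>\sqrt n\,\rho^j/3 .
\end{equation}
Let $U_j\in\{1,2,\ldots,\infty\}$ be the index of the first query that reaches
level $j$. It is nondecreasing in $j$. For $j\ge k$, running the procedure on
$F_j$ gives the same queries up to and including index $U_j$. So $U_j$ is
determined by the seed and $\theta^0,\ldots,\theta^{j-1}$.

Put $n'=\lceil n/4\rceil$. Call level $j\ge k$ \emph{fast} if $U_j<\infty$ and
$U_{j+1}<U_j+n'$. We claim that, given the seed and
$\theta^0,\ldots,\theta^{j-1}$, this has probability at most $1/16$.

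To prove the claim, suppose $U_j<\infty$ and run the procedure on $F_{j+1}$.
Answers before index $U_j$ do not involve $\theta^j$. Every subsequent answer
is a known affine function of $\theta^j$. If level $j$ is fast, one of the
$n'$ queries with indices $U_j,\ldots,U_j+n'-1$ reaches level $j+1$. Each of
these queries $x$ is chosen after fewer than $n/4$ linear measurements of
$\theta^j$. Put $\epsilon=\rho/a$ and $\hat\theta=(x-c^j)/(a\rho^j)$. Reaching
level $j+1$ means that, for some set $\mathcal I$ of at least $n/2$ indices,
\begin{equation}\label{eq:guess}
 |\theta^j_l-\hat\theta_l|\le\epsilon\quad\text{for all }l\in\mathcal I .
\end{equation}

Fix the query index and $\mathcal I$. Suppose first that $\theta^j$ is
standard Gaussian, extending the procedure to all real answers if necessary.
Given the measurements, the component of $\theta^j$ orthogonal to the measured
directions is still standard Gaussian. Let $V$ be the space of vectors that
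are supported on $\mathcal I$ and orthogonal to these directions. Its
dimension $v$ exceeds $n/4$. Event \eqref{eq:guess} places the projection of
$\theta^j$ onto $V$ in a known ball of radius $\epsilon\sqrt n$. The unit ball
of $V$ has volume at most $(2\pi e/v)^{v/2}$. If $4e\epsilon^2\le1$, the
probability of \eqref{eq:guess} is thus at most
\[
 (e\epsilon^2n/v)^{v/2}\le(4e\epsilon^2)^{n/8}.
\]
The uniform density on $[-1,1]^n$ is at most $3^n$ times the Gaussian density.
There are $n'\le2^n$ query indices and at most $2^n$ sets $\mathcal I$. So
level $j$ is fast with conditional probability at most
$[12(4e\epsilon^2)^{1/8}]^n$. Choosing $\rho$ with
$(4e\epsilon^2)^{1/8}=1/192$ proves the claim.

Whether level $j$ is fast is determined by the seed and
$\theta^0,\ldots,\theta^j$. By successive conditioning and a union bound, at
least half of the levels $k,\ldots,k+J-1$ are fast with probability at most
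$2^J16^{-J/2}=2^{-J}$. Outside this event, $U_{k+J}>1+n'J/2\ge1+nJ/8$. Now
apply \eqref{eq:far} with $j=k+J$.
\end{proof}

From here on, $\kappa=\ln(1/\rho)$.

\subsection{Proof of Theorem~\ref{thm:lower1}}

Apply Lemma~\ref{lem:hard} with $n=Nd$, and give every agent the cost $C_i=F$.
By part (a),
\[
 \|\nabla_iG(x)-\nabla_iG(y)\|
 \le\tfrac16\|x_i-y_i\|+\tfrac1{3N}\sum_j\|x_j-y_j\| .
\]
We may thus take $\mu_i=\frac56-\frac1{3N}$, $L_{ii}\le\frac32$, and
$L_{ij}=\frac1{3N}$ for $j\ne i$, which gives $\gamma=1/3$. Since
$\nabla F(x^F)=0$, part (a) also gives $|\partial_lF|\le3$. The game belongs
to $\mathcal G$, and $x^*=x^F$.

Let $H=\lfloor T/B\rfloor$. The profiles
$\hat x_0,\hat x_B,\ldots,\hat x_{HB}=\hat x_T$ are the first $H+1$ points of
a query procedure for $F$. Apply part (b) with $k=0$ and
$J=\lfloor8H/n\rfloor+1$. With probability at least $1/2$,
\begin{equation}\label{eq:lb1}
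 \frac1N\|\hat x_T-x^*\|^2\ge\frac{d\rho^{2J}}9
 \ge\frac{\rho^2}9\exp\Big(-\frac{16\kappa T}{NdB}\Big).
\end{equation}
By averaging, the same holds for some fixed realization of $F$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower2}}

We show that $\lambda\le128\kappa/(dB^{2-1/N})$. Inequality \eqref{eq:lb1}
implies $\lambda\le8\kappa/(NdB)$, which settles $B\le2$. Assume $B\ge3$.

The idea is that agents $1,\ldots,N-1$ must try new actions often, since they
might be slow. The schedule makes them fast instead, and uses their new
actions to mask the cost of agent $N$.

Let $f_1,\ldots,f_N$ be independent copies of the function in
Lemma~\ref{lem:hard} with $n=d$. Consider the costs
\[
 C_j(x)=f_j(x_j)\quad(j<N),\qquad C_N(x)=f_N(x_N)+\zeta(x_{-N}),
\]
where $\zeta$ is a Borel function with $|\zeta|\le1$, chosen in Step 3. This
game is in $\mathcal G$, with $\mu_i=1/2$ and $L_{ij}=0$ for $j\ne i$, and
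$x_i^*$ is the minimizer of $f_i$.

\emph{Step 1: new actions are frequent.} Fix $j<N$, and let $a_j^m$ be the
action of agent $j$ at its $m$-th update. Since the rule is clock-free, this
sequence depends only on $f_j$ and the agent's randomness. In particular, it
does not depend on the schedule. Call update $m$ \emph{new} if
$a_j^m\notin\{a_j^1,\ldots,a_j^{m-1}\}$. Let $\nu_j(m)$ count the new updates
among the first $m$.

Apply \eqref{eq:attain} to the schedule $B,2B,\ldots$. By Borel--Cantelli,
almost surely $\|a_j^m-x_j^*\|\le e^{-\lambda Bm}$ for all large $m$.

The new actions form a query procedure for $f_j$, continued arbitrarily if
there are finitely many. By Lemma~\ref{lem:hard}(b) and Borel--Cantelli,
almost surely for all large $J$ the first $1+\lfloor dJ/8\rfloor$ of them are
farther than $\rho^J/3$ from $x_j^*$. Take
$J=\lfloor\lambda Bm/(2\kappa)\rfloor$. For large $m$ we have
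$\rho^J/3>e^{-\lambda Bm}$, so $a_j^m$ is not among these actions, and
$\nu_j(m)>dJ/8$. Almost surely, then,
\begin{equation}\label{eq:nu}
 \liminf_{m\to\infty}\frac{\nu_j(m)}m\ge\nu:=\frac{d\lambda B}{16\kappa}.
\end{equation}

\emph{Step 2: the schedule.} Put $B'=\lfloor(B-1)/2\rfloor\ge B/4$. Cut the
updates of each agent $j<N$ into consecutive \emph{segments}. A segment ends
at its first new update or after $B'$ updates, whichever comes first. Call it
\emph{stale} if it has no new update, and let $s_j(h)$ count the stale
segments among the first $h$. If these $h$ segments contain $m$ updates, then
$m\ge\max\{h,B's_j(h)\}$ and $\nu_j(m)\le h$. By \eqref{eq:nu}, almost surely
\begin{equation}\label{eq:stale}
 \limsup_{h\to\infty}\frac{s_j(h)}h\le\frac4{\nu B}.
\end{equation}

Draw $\alpha_1,\ldots,\alpha_{N-1}$ independently and uniformly from $[1,2)$.
Divide time into blocks of $B$ rounds. Agent $N$ updates only in the last
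round of each block. Agent $j<N$ updates in consecutive rounds from the start
of block $h$ until it completes segment $\lfloor\alpha_jh\rfloor$, and then
waits for the next block. This covers one or two segments, and so takes
between $1$ and $B-1$ rounds. For each value of the $\alpha_j$, the schedule
is adaptive and satisfies Assumption~\ref{as:B}.

Let $o^h=\hat x_{-N,hB}$ be the profile that agent $N$ faces at its $h$-th
update. Call $h$ a \emph{repeat} if $o^h\in\{o^1,\ldots,o^{h-1}\}$. A segment
that is not stale ends with a new action. So $h$ can be a repeat only if
segment $\lfloor\alpha_jh\rfloor$ is stale for every $j<N$. These indices are
independent and uniform on $\{h,\ldots,2h-1\}$, and they are independent of
the sequences $(a_j^m)$. Hence
\[
 \PP(h\text{ is a repeat})\le\EE\prod_{j<N}\min\{1,s_j(2h)/h\}.
\]
By \eqref{eq:stale} and the reverse Fatou lemma, the upper limit of the right
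side is at most
\[
 \eta:=\big(8/(\nu B)\big)^{N-1}.
\]
Let $Q_H$ count the repeats among $1,\ldots,H$. For large $H$, we have
$\EE Q_H\le2\eta H$, and therefore
\begin{equation}\label{eq:repeats}
 \PP(Q_H>8\eta H)\le1/4 .
\end{equation}

\emph{Step 3: agent $N$ learns mainly from repeats.} Fix a large $H$. The
sequence $(o^h)$ does not depend on $f_N$, on $\zeta$, or on the randomness of
agent $N$. Choose a deterministic finite grid on $\prod_{j<N}\X_j$ so fine
that, with probability at least $7/8$, distinct points among $o^1,\ldots,o^H$
lie in distinct cells. Let $\zeta$ be constant on each cell, with independent
values uniform on $[-1,1]$.

Put $k=\lceil\ln(4dH)/(2\kappa)\rceil$, and let $f_{N,k}$ be the truncation of
$f_N$ from Lemma~\ref{lem:hard}. We build a query procedure for $f_N$ that is
given the first $k$ vectors defining $f_N$, and hence knows $f_{N,k}$. It
generates $(o^h)$ from its own seed and simulates agent $N$. When the
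simulated agent plays $a^h$, it receives a value $y^h$ defined as follows.
\begin{itemize}
\item If $h$ is not a repeat, $y^h$ is $f_{N,k}(a^h)$ plus a fresh uniform
variable on $[-1,1]$. No query is made.
\item If $h$ is a repeat, let $h'$ be the first index with $o^{h'}=o^h$, and
set $y^h=y^{h'}+f_N(a^h)-f_N(a^{h'})$. This takes two queries.
\end{itemize}
Finally, the procedure queries $a^H$, which is its query number $2Q_H+1$.

Condition on $f_N$, on the randomness of agent $N$, and on a sequence $(o^h)$
whose distinct points lie in distinct cells. Suppose that the real and
simulated observations have agreed before update $h$. At a repeat, they agree
again. Otherwise both are uniform on intervals of length $2$, with centers at
most $d\rho^{2k}$ apart. Their total variation distance is then at most
$d\rho^{2k}/2$. The two runs can therefore be coupled to agree through update
$H$, except with probability $Hd\rho^{2k}/2\le1/8$.

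Take $J=\lceil128\eta H/d\rceil+3$. If $Q_H\le8\eta H$, then
$2Q_H+1\le1+\lfloor dJ/8\rfloor$. The conclusion of Lemma~\ref{lem:hard}(b)
fails with probability at most $1/8$. Together with \eqref{eq:repeats}, the
grid, and the coupling, the failure probabilities add up to at most $5/8$.
Thus
\[
 \PP\big(\|\hat x_{N,HB}-x_N^*\|>\rho^{k+J}/3\big)\ge3/8 .
\]
By averaging, this also holds for some fixed game in $\mathcal G$ and some
fixed $\alpha_1,\ldots,\alpha_{N-1}$.

\emph{Step 4: conclusion.} The terms of \eqref{eq:attain} tend to zero, so
$\rho^{k+J}/3\le e^{-\lambda BH}$ for all large $H$. Take logarithms, divide
by $H$, and use $k=\mathcal O(\ln H)$. This gives
$\lambda B\le128\kappa\eta/d$, that is,
\[
 \nu\le8\eta=8\big(8/(\nu B)\big)^{N-1}.
\]
Hence $\nu\le8B^{-1+1/N}$. By the definition of $\nu$ in \eqref{eq:nu},
$\lambda\le128\kappa/(dB^{2-1/N})$. \hfill$\square$

\end{document}
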